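# Annealed Modulated Routing: The Round Complexity of Balancing a Fixed Sparse Mixture-of-Experts Router across Heterogeneous Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Sparse Mixture-of-Experts (SMoE) methods balance expert utilization by adding a modulation vector to the router scores and updating it from utilization counts. We ask how many rounds any such method needs. We consider one layer with $M$ experts, fixed scores in $[0,R]$, arbitrary client distributions, and client budgets with mean $\bar K$. Every expert must receive a $1\pm\varepsilon$ multiple of its fair load, and scores within a tolerance $h$ may be treated as tied. Put $\Lambda=R/h$.

For fixed $\varepsilon$, a randomized server that tests $N$ modulation vectors per round succeeds in $\tilde O(1+M/(N\bar K))$ rounds. This is optimal up to factors polylogarithmic in $M$ and $\Lambda$, provided that $\Lambda\ge5M^8$ and $M/\bar K$ is at least a constant times $\log(2K_{\max})$. In that regime, every count-driven rule with one vector per round needs $\tilde\Omega(M/\bar K)$ rounds in the worst case.

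If the server also broadcasts a temperature and receives two soft counts per expert, a deterministic rule needs only $O(\varepsilon^{-2}\log^2M\cdot\log(\Lambda\log M/\varepsilon))$ rounds. Its randomized routing is balanced in every round. When score differences have bounded densities, the results apply to ordinary Top-$K$ routing with no tolerance.

## 1. Introduction

SMoE layers let clients with different hardware share one model, with client $c$ activating $K_c$ of the $M$ experts per token. Tran et al. (2026) identify unbalanced expert utilization as a main source of error in this setting. Their Dynamic Modulated Routing (DMR) collects activation counts once per round and uses them to adjust an additive bias on the router scores. Loss-free balancing (Wang et al., 2024) and its control-theoretic variants (Hou & Yurtsever, 2026; Jin et al., 2026) use the same feedback.

A centralized trainer can adjust this bias at every step. A federated server adjusts it once per communication round, and Tran et al. run only 10 to 20 rounds. The number of rounds that balancing requires is therefore the central quantity, and their analysis does not bound it. There are two obstacles:

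1. **Concentrated routing hides most experts.** When a client's tokens have similar scores, its counts describe only its few leading experts.
2. **Balance can require fine resolution.** The modulation may have to travel a distance $R$ and then be accurate to within $h\ll R$.

Existing techniques pay polynomially for one obstacle or the other (Table 1). We show that the first cost is unavoidable for count-driven rules with one vector per round. We then introduce **Annealed Modulated Routing (AMR)**, which avoids both costs with slightly richer feedback.

| Method | Feedback per round | Rounds, for fixed $\varepsilon$ |
|---|---|---|
| Cutting planes (Paes Leme & Wong, 2017) | Counts for one vector | $\tilde O(M)$ |
| Sinkhorn-type updates at a fixed temperature | Soft counts | Polynomial in $\Lambda$ |
| **Any rule** (Theorem 3.1) | Counts for $N$ vectors | $\tilde\Omega(M/(N\bar K))$ |
| **AMR-H** (Theorem 4.1) | Counts for $N$ vectors | $\tilde O(1+M/(N\bar K))$ |
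| **AMR-S** (Theorem 4.3) | Two soft counts per expert | $O(\log^2M\cdot\log(2\Lambda\log M))$ |

*Table 1. Balancing a fixed router. Tildes hide polylogarithmic factors in $M$ and $\Lambda$. The lower bound requires the conditions of Theorem 3.1. The cutting-plane method solves the stronger problem of finding an exact equilibrium.*

For one layer with fixed bounded scores, we prove the following.

- **A lower bound for all count-driven rules.** For sufficiently sparse routing and $\Lambda\ge5M^8$, no choice of step sizes, momentum or randomization avoids the factor $M/(N\bar K)$.
- **A matching algorithm.** For fixed $\varepsilon$, AMR-H attains this bound up to polylogarithmic factors. At that precision, heterogeneous budgets matter only through their mean.
- **Logarithmic dependence on the resolution.** AMR-S lowers its temperature geometrically and makes one update per temperature. A monotone potential keeps every expert balanced throughout.

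## 2. Preliminaries

Client $c$ has weight $p_c$, with $\sum_cp_c=1$, and an integer budget $1\le K_c<M$. Its tokens have score vectors $s\in[0,R]^M$ drawn from an arbitrary fixed distribution, which may be the empirical distribution of a dataset. Expectations over tokens first draw a client with probability $p_c$ and then one of its tokens. We write $K$ for that token's budget, $\bar K=\sum_cp_cK_c$, and $u^*=\bar K/M$. Logarithms are natural unless marked.

**Definition 1 (Global Utilization).** For a modulation vector $\phi\in\mathbb R^M$, let
$$u_i(\phi)=\Pr\big(i\in\text{Top-}K(s+\phi)\big),$$
with ties broken by index.

The modulation acts on all experts. DMR modulates only the $N_p$ highest raw scores. A token can then reach only its first $K+N_p$ experts, which can make balance impossible.

**Definition 2 (Balanced Modulation).** A set $A$ of $K$ experts is *$h$-admissible* for a token if $s_i+\phi_i\ge s_j+\phi_j-h$ for all $i\in A$ and $j\notin A$. The vector $\phi$ is *$(\varepsilon,h)$-balanced* if some randomized choice of $h$-admissible sets satisfies
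$$|\Pr(i\in A)-u^*|\le\varepsilon u^*\qquad\text{for every } i.$$

Throughout, $0<\varepsilon\le2/5$ and $\Lambda=R/h\ge1$. Both of our algorithms supply the randomized choice explicitly. The tolerance can be removed under a density bound.

**Proposition 2.1 (Ordinary Top-$K$ Routing).** Suppose every difference $s_i-s_j$, $i\ne j$, has density at most $\rho$. If $\phi$ is $(\varepsilon,h)$-balanced with $h=\varepsilon u^*/(2\rho M)$, then $|u_i(\phi)-u^*|\le2\varepsilon u^*$ for all $i$.

This choice gives $\Lambda=2\rho RM^2/(\varepsilon\bar K)$, so $\rho R$ enters our bounds only through its logarithm.

**Definition 3 (Hard-count Protocol).** In each round the server chooses $N$ vectors, called *probes*, and observes $u(\phi)$ for each probe $\phi$. It may use randomness, the entire history, and unlimited computation. Finally it outputs one vector.

The feedback used by DMR and loss-free balancing corresponds to $N=1$.

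## 3. Round-Complexity Analysis

Let $J$ be the number of intervals $(2^{j-1},2^j]$, $j\ge0$, that contain a client budget. Then $J\le1+\lceil\log_2K_{\max}\rceil$, and $J=1$ for equal budgets.

**Theorem 3.1 (Lower Bound for Hard Counts).** Fix any weights and budgets with $M\ge6J\bar K$, and let $\Lambda\ge5M^8$. Suppose a $T$-round hard-count protocol outputs an $(\varepsilon,h)$-balanced vector with probability at least $1/2$ on every instance. Then
$$T\ \ge\ \frac{M\log\Lambda}{48\,N\bar K\,J\log M}.$$
This holds even if the server sees each client's counts separately and all score differences have density at most $1/h$.

All proofs are in Appendix A. In the hard instance, one group of clients has scores concentrated around an unknown vector. Balance requires nearly tying many coordinates of that vector, while each probe reveals little beyond its leading coordinates. Ordinary Top-$K$ sets are $h$-admissible, so the theorem also applies to balancing $u(\phi)$ itself.

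The same instance limits every kind of feedback.

**Corollary 3.2 (Communication Lower Bound).** Suppose all budgets equal $K\le M/6$ and $\Lambda\ge5M^8$. If a server receives $b$ bits in total, of any form, and succeeds with probability at least $1/2$ on every instance, then $b\ge\frac M{32}\log_2\Lambda-2$.

## 4. Methodology: Annealed Modulated Routing

AMR smooths the routing decision at a temperature $\tau$. It starts at a temperature so high that routing is nearly uniform. It then cools geometrically, while correcting the modulation with a step proportional to $\tau$.

Both versions use
$$a=\log(1+1/u^*),\qquad V=\log(8M^2),\qquad \tau_0=\frac{40VR}{\varepsilon},\qquad L=\log\frac{a\tau_0}{h}.$$
Note that $a\le V\le5\log M$ and $L=O(\log(\Lambda\log M/\varepsilon))$. Both start at $(\phi,\tau)=(0,\tau_0)$ and use the ramp
$$g(z)=\min\big\{1,\max\{0,(1+u^*)e^z-u^*\}\big\}.$$
It increases from $0$ at $z=-a$ to $1$ at $z=0$, and
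$$z\mapsto\log(g(z)+u^*)\quad\text{is 1-Lipschitz.}\tag{1}$$

### 4.1 Annealing with Hard Counts (AMR-H)

**Perturbed Probes.** Let $\xi\in[0,a]^M$ have independent coordinates with $\Pr(\xi_i>y)=g(-y)$, a truncated exponential law. Define the smoothed relative utilization
$$r_i=\mathbb E_\xi\,u_i(\phi+\tau\xi)/u^*.$$
The server forms an estimate $\hat r$ by averaging $u(\phi+\tau\xi)/u^*$ over $n$ independent probes. This takes $\lceil n/N\rceil$ rounds. The clients run ordinary Top-$K$ routing.

**Global Update.** With $c_0=10^{-5}$, set
$$\kappa=\frac V\varepsilon,\qquad\gamma=\frac{c_0}{\kappa V},\qquad\sigma=\frac{c_0\varepsilon}{aL},\qquad\eta=\frac{\gamma\sigma}{2a}.$$
The server performs $T_H=\lceil L/\eta\rceil$ updates
$$\phi'=\phi-\gamma\kappa\tau(\hat r-\mathbf 1),\qquad\tau'=(1-\eta)\tau.\tag{2}$$
For failure probability $\delta\in(0,1)$, it uses $n=\lceil80\kappa^2\log(2MT_H/\delta)/(u^*\sigma^2)\rceil$.

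**Theorem 4.1 (Upper Bound for Hard Counts).** Let $Q=V^4L^2/\varepsilon^2$. On every instance, AMR-H outputs an $(\varepsilon,h)$-balanced vector with probability at least $1-\delta$, using
$$O\Big(Q+\frac{M}{N\bar K}\cdot\frac{Q^2}{\varepsilon^2}\log\frac{MQ}{\delta}\Big)$$
rounds.

**Corollary 4.2 (Round Complexity of Hard Counts).** For fixed $\varepsilon$, and under the conditions of Theorem 3.1, the optimal number of rounds is
$$\tilde\Theta\Big(1+\frac M{N\bar K}\Big).$$

### 4.2 Annealing with Soft Counts (AMR-S)

For this version, set
$$\alpha=\frac\varepsilon4,\qquad\kappa=\frac V\alpha,\qquad\gamma=\frac1{6\kappa},\qquad\eta=\frac{\gamma\alpha}a=\frac{\varepsilon^2}{96\,aV}.$$

**Budget-aware Soft Routing.** Given $(\phi,\tau)$, each token computes
$$x_i=g\big((s_i+\phi_i)/\tau-\lambda\big),$$
with $\lambda$ chosen so that $\sum_ix_i=K$. Such a $\lambda$ exists by continuity, and $x$ is unique by monotonicity.

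The polytope $\{x\in[0,1]^M:\sum_ix_i=K\}$ has integral vertices. Hence $x$ is the vector of inclusion probabilities of a random $K$-set. That set is $a\tau$-admissible: an included expert has ramp argument above $-a$, and an excluded expert has ramp argument below $0$. Its relative utilization is $r_i=\mathbb Ex_i/u^*$.

**Soft Counts.** For $t\in(0,1)$, let $\omega(t)=-\frac\alpha a\,g^{-1}(t)\in(0,\alpha)$. The server receives the aggregates
$$C_i=\frac1{u^*}\,\mathbb E\int_0^{x_i}\cosh\omega(t)\,dt,\qquad S_i=\frac1{u^*}\,\mathbb E\int_0^{x_i}\sinh\omega(t)\,dt.$$
Both integrals have closed forms, because $e^{\pm\omega(t)}$ is a constant multiple of a power of $t+u^*$. The first statistic is close to $r_i$. The second acts as an entropy attached to expert $i$.

**Global Update.** The server takes $v_i\in[-V,V]$ to maximize
$$H_i(v)=C_i\sinh v+S_i\cosh v-\int_0^v\Big(1+2\alpha\tanh y+\frac y\kappa\Big)\cosh y\,dy.\tag{3}$$
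The proof shows that $S_i\le2\alpha$ throughout. So $v_i$ is the unique root of
$$v/\kappa+(2\alpha-S_i)\tanh v=C_i-1,$$
clipped to $[-V,V]$. The update is
$$\tau'=\tau/(1+\eta),\qquad\phi'=\phi-\gamma\tau'v.\tag{4}$$

**Theorem 4.3 (Balance under Geometric Cooling).** Run AMR-S for
$$T=\Big\lceil\frac L{\log(1+\eta)}\Big\rceil=O\Big(\frac{\log M\,\log(1+M/\bar K)}{\varepsilon^2}\,\log\frac{\Lambda\log M}\varepsilon\Big)$$
rounds. On every instance, $\max_i|r_i-1|\le\varepsilon$ initially and after every round, and the final vector is $(\varepsilon,h)$-balanced. This remains true if the server uses reports $\hat C_i,\hat S_i$ with
$$|\hat C_i-C_i|+|\hat S_i-S_i|\le\frac{\alpha}{15M^2T}.$$

The aggregate report therefore needs only $O(M\log(MT/\varepsilon))$ bits per round. At that bandwidth, and under its conditions, Corollary 3.2 shows that the dependence on $\Lambda$ is optimal up to a factor $\log\log\Lambda$ for fixed $M$ and $\varepsilon$.

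Cooling can disturb the loads only by sharpening undecided tokens. The entropy terms in (3) pay for this disturbance, so with exact reports $\sum_i\max_vH_i(v)$ never increases. This is why errors do not accumulate across temperatures.

## 5. Related Work

**Expert Balancing.** Han & Zhong (2025) analyze the loss-free rule of Wang et al. (2024) as a primal-dual method. Hou & Yurtsever (2026) and Jin et al. (2026) design feedback controllers for the bias. Theorem 3.1 covers any controller whose only information about the scores comes from counts. Quantile balancing (see Neitemeier et al., 2026) observes score margins and lies outside that class. Noisy Top-$K$ gating is due to Shazeer et al. (2017).

**Prices from Aggregate Demand.** A balancing modulation is the negative of a market-clearing price vector. The closest earlier upper bound is that of Paes Leme & Wong (2017), who find exact equilibria for gross substitutes with $\tilde O(M)$ aggregate demand queries. Teng & Wang (2026) use pricing queries to learn a randomized pricing with a welfare guarantee. Sinkhorn iterations (Altschuler et al., 2017) and proportional allocation (Agrawal et al., 2018) depend only logarithmically on the dimension, but polynomially on the inverse accuracy.

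**Annealing and Smoothing.** Admissible sets and a geometrically decreasing tolerance come from the auction algorithm (Bertsekas, 1988). Kosowsky & Yuille (1994) lower an entropic temperature in the same spirit. Schmitzer (2019) bounds the change in dual solutions between temperatures, with constants that grow with the problem size. Chizat (2024) characterizes the concave cooling schedules under which annealed Sinkhorn converges to exact optimal transport. AMR-H uses randomized smoothing with parallel queries (Duchi et al., 2012), and its hyperbolic-cosine potential is standard in load balancing (Peres et al., 2015).

**Distinction from Earlier Methods.** We accept a fixed relative error in each load and obtain a round count that is polylogarithmic in both $M$ and $\Lambda$, with $O(M)$ aggregate numbers per round. We know of no earlier guarantee of this kind, and no earlier lower bound in terms of $M/\bar K$ for exact count feedback.

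## 6. Conclusion

For a fixed sparse router, fixed load accuracy and fine score resolution, balancing from one count vector per round takes $\tilde\Theta(M/\bar K)$ rounds in the worst case. A better controller cannot remove this cost. Additional probes can, and so can two soft counts per expert with a decreasing temperature.

## Appendix A. Proofs

Primes denote quantities after one update.

### A.1 Key Lemmas

**Lemma 1 (Near-ties Are Hard to Find).** Let $q\ge M^8$, and let $\theta$ be uniform on $\{0,5h,\dots,5(q-1)h\}^M$. Suppose some clients, all with budgets at most $k<M$, have scores $\theta+\zeta$ with $\zeta$ uniform on $[0,h]^M$. The other clients have known score distributions that do not depend on $\theta$.

A deterministic server makes $n\le\sqrt q/M^2$ adaptive probes and sees each client's counts. Let $y=\theta+\phi$ for the last probe, and let $y_{(k)}$ be its $k$-th largest entry. For every $f_0>0$,
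$$\Pr_\theta\Big(\#\{i:y_i\ge y_{(k)}-2h\}\ge k+f_0\Big)\le2M^{kn}q^{-f_0/2}.$$

*Proof.* For each probe, list the $k$ largest coordinates $i_1,\dots,i_k$ of $y=\theta+\phi$ in order, breaking ties by index. Consider the pairs $(i_l,i_{l+1})$ with $l<k$, and the pairs $(i_k,j)$ with $j$ outside the list. Call such a pair a *collision* if its two $y$-values differ by at most $2h$.

Given the probe, a collision $(i,j)$ determines $\theta_i-\theta_j$. This difference is the unique multiple of $5h$ within $2h$ of $\phi_j-\phi_i$.

The probe, its list and its collisions determine every client's answer. Indeed, the collisions group the listed experts and those colliding with $i_k$ into blocks, and all differences within a block are known. The noise $\zeta$ cannot reorder different blocks or lift any other expert into the top $k$.

Process the collisions in probe order. Keep a collision only if it joins two different components of the graph kept so far. The kept collisions form a forest. Define the *record* to consist of all $n$ lists and the kept collisions, each labeled by its probe.

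The record determines the whole execution, by induction on the probes. Earlier answers determine the next probe. The kept collisions up to and including that probe determine all differences of $\theta$ within each component. Every collision of the probe lies within one component, so it can be recognized. This determines the answer.

There are at most $M^{kn}(nM^2)^f$ records with $f$ kept collisions. Each fixes the differences of $\theta$ along a forest with $f$ edges, so it arises from at most $q^{M-f}$ values of $\theta$.

On the event in the lemma, at least $f_0$ experts collide with $i_k$ at the last probe, so $f\ge f_0$. Since $nM^2/q\le q^{-1/2}\le1/2$, the probability is at most
$$M^{kn}\sum_{f\ge f_0}(nM^2/q)^f\le2M^{kn}q^{-f_0/2}.\qquad\square$$

The next two lemmas use the notation of Section 4.1. Put $Y=(s+\phi)/\tau+\xi$ and $A=\text{Top-}K(Y)$. Almost surely $Y$ has no ties. Let $Z_i$ be the $K$-th largest of $(Y_j)_{j\ne i}$, and define the *margin* $G_i=|Y_i-Z_i|$.

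**Lemma 2 (Mass near the Routing Boundary).**

(a) If $r_i\le2$ and $0\le y\le1$, then $\Pr(G_i\le y)\le9yu^*$.

(b) Let $A'=\text{Top-}K(Y-b)$, where $b$ may depend on the token and on $\xi$. If $i\in A'\setminus A$ and $j\in A\setminus A'$, then $\max\{G_i,G_j\}\le b_j-b_i$.

*Proof.* (a) Condition on the token and on $(\xi_j)_{j\ne i}$, and put $z=(s_i+\phi_i)/\tau-Z_i$. Expert $i$ is selected with conditional probability $g(z)$. By (1), the conditional probability of $G_i\le y$ is
$$g(z+y)-g(z-y)\le2\sinh(y)\,(g(z)+u^*).$$
Averaging gives at most $2\sinh(y)(r_i+1)u^*\le9yu^*$.

(b) Here $Z_i$ and $Z_j$ are the $K$-th and $(K+1)$-th largest entries of $Y$, so both lie in $[Y_i,Y_j]$. Also $Y_i-b_i\ge Y_j-b_j$, so this interval has length at most $b_j-b_i$. $\square$

**Lemma 3 (One Step with Hard Counts).** Put $d_i=\kappa(r_i-1)$ and $P=\sum_i\cosh d_i$. If $\|d\|_\infty\le V$ and $\kappa\|\hat r-r\|_\infty\le\sigma/4$, then update (2) gives
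$$P'\le(1+1000\,\kappa\gamma\sigma^2)P.$$

*Proof.* Fix $\hat r$, and couple the old and new routings through the same token and the same fresh $\xi$. The new set is $A'=\text{Top-}K(Y-b)$, where $b_i=\gamma\kappa(\hat r_i-1)+\eta\xi_i$. Since $\eta a=\gamma\sigma/2$,
$$b_j-b_i\le\gamma(d_j-d_i+\sigma)\le3\gamma V.\tag{5}$$
Put $D_i=d_i'-d_i$. We have $r_i\le1+\varepsilon\le2$, so Lemma 2 gives $|D_i|\le27\kappa\gamma V\le1$. Taylor's theorem at $d_i'$ then yields
$$P'-P\le\sum_iD_i\sinh d_i'-\frac1{2e}\sum_iD_i^2\cosh d_i.\tag{6}$$

For each token and noise vector, match the entering experts $i\in A'\setminus A$ with the leaving experts $j\in A\setminus A'$. Then
$$\sum_iD_i\sinh d_i'=\frac\kappa{u^*}\,\mathbb E\sum_{\text{matched }(i,j)}(\sinh d_i'-\sinh d_j').$$
A pair contributes positively only if $d_i'>d_j'$. Charge such a pair to the member $l\in\{i,j\}$ with the larger $|D_l|$, and put $m_l=2|D_l|+\sigma\le3$. Two facts follow.

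- Since $d_i'>d_j'$, we have $d_j-d_i\le2|D_l|$. Lemma 2(b) and (5) give $G_l\le\gamma m_l$.
- Since $b_j-b_i\ge0$, (5) gives $d_i-d_j\le\sigma$, and hence $d_i'-d_j'\le m_l$. The interval $[d_j',d_i']$ therefore lies within distance $4$ of $d_l$. The pair contributes at most $e^4m_l\cosh d_l$.

Each expert is in at most one matched pair. Lemma 2(a) therefore gives
$$\sum_iD_i\sinh d_i'\le9e^4\kappa\gamma\sum_lm_l^2\cosh d_l\le500\,\kappa\gamma\sum_l(8D_l^2+2\sigma^2)\cosh d_l.$$
Since $4000\kappa\gamma\le1/(2e)$, the last term of (6) absorbs the $D_l^2$ terms. $\square$

The last lemma uses the notation of Section 4.2. We write $H_i^{\mathrm{new}}$ for the function (3) after the update.

**Lemma 4 (One Step with Soft Counts).** Suppose $r_i\le7/5$ for all $i$. Apply update (4) with any $v\in[-V,V]^M$. For any $v'\in[-V,V]^M$, put
$$D_i=v_i'-v_i,\qquad I_i=\int_0^{D_i}t\cosh(v_i+t)\,dt\ \ge0.$$
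Then
$$\sum_i\big(H_i^{\mathrm{new}}(v_i')-H_i(v_i')\big)\le\frac1\kappa\sum_iI_i.$$

*Proof.* By the addition formula for $\sinh$, the left side equals $\mathbb EW/u^*$, where
$$W=\sum_i\int_{x_i}^{x_i'}\sinh(v_i'+\omega(t))\,dt.$$
Fix a token. Let $z_i=(s_i+\phi_i)/\tau-\lambda$, so that $x_i=g(z_i)$, and define $z_i'$ in the same way. Put $y_i=(z_i'-z_i)/\gamma$ and $w=((1+\eta)\lambda-\lambda')/\gamma$. Update (4) and $\eta=\gamma\alpha/a$ give
$$w=v_i+y_i-\frac\alpha az_i\qquad\text{for every }i.$$

If $x_i<t<x_i'$, then $y_i>0$ and $z_i<g^{-1}(t)$, so $w>v_i+y_i+\omega(t)$. If $x_i'<t<x_i$, all three inequalities are reversed. In both cases,
$$(x_i'-x_i)\sinh w\ \ge\ \int_{x_i}^{x_i'}\sinh(v_i+y_i+\omega(t))\,dt.$$
The left sides sum to zero over $i$, because the token's budget is fixed. Hence
$$W\le\sum_i\int_{x_i}^{x_i'}\Big[\sinh(v_i+D_i+\omega(t))-\sinh(v_i+y_i+\omega(t))\Big]dt.$$

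The $i$-th term can be positive only if $y_i$ lies strictly between $0$ and $D_i$. In that case $\gamma|y_i|\le2\gamma V\le1$, so (1) gives
$$|x_i'-x_i|\le(e^{\gamma|y_i|}-1)(x_i+u^*)\le2\gamma|y_i|(x_i+u^*).$$
Since $0\le\omega\le\alpha$, the term is at most
$$2\gamma e^\alpha(x_i+u^*)\,|y_i|\,\Big|\int_{y_i}^{D_i}\cosh(v_i+t)\,dt\Big|\le2\gamma e^\alpha(x_i+u^*)I_i.$$
The last step uses $|t|\ge|y_i|$ on the interval of integration. Taking expectations and using $\alpha\le1/10$,
$$\mathbb EW/u^*\le2\gamma e^\alpha\sum_i(r_i+1)I_i\le6\gamma\sum_iI_i=\frac1\kappa\sum_iI_i.\qquad\square$$

### A.2 Proof of Proposition 2.1

Suppose an $h$-admissible set and the Top-$K$ set disagree about expert $i$. They have equal size, so they disagree in the opposite direction about some $j$. The two selection conditions force $|s_i+\phi_i-s_j-\phi_j|\le h$. A union bound over $j$ shows that this has probability at most $2\rho hM=\varepsilon u^*$. $\square$

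### A.3 Proofs of Theorem 3.1 and Corollary 3.2

One of the $J$ budget classes has total weight at least $1/J$. Let $k$ be its largest budget, so that all its budgets lie in $[k/2,k]$. Put $q=\lfloor\Lambda/5\rfloor$, which satisfies $q\ge M^8$ and $q\ge\sqrt\Lambda$.

Give this class the scores $\theta+\zeta$ of Lemma 1, and give the other clients the scores $\zeta$. All scores lie in $[0,R]$, and all score differences have density at most $1/h$. By averaging over the server's randomness, we may assume that it is deterministic and succeeds with probability at least $1/2$ over $\theta$.

Suppose the output $\phi$ is balanced, and put $y=\theta+\phi$. The chosen class contributes total utilization at least $k/(2J)$, and each expert receives at most $3u^*/2$. So the class uses at least
$$m=\frac{kM}{3J\bar K}\ge2k$$
experts.

If an admissible set of size at most $k$ contains an expert $i$ outside the top $k$ of $y$, it omits one of those top $k$. This forces $y_i\ge y_{(k)}-2h$. Success therefore implies the event of Lemma 1 with $f_0=m/2$, where the output is treated as probe number $n=NT+1$.

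Put
$$X=\frac{M\log q}{12J\bar K\log M}\ge4.$$
If $n\le\sqrt q/M^2$, Lemma 1 gives $1/2\le2M^{kn}q^{-m/4}$. Since $M\ge6$, this yields $n\ge X-1$. Otherwise,
$$n>\sqrt q/M^2\ge Mq^{1/8}\ge\tfrac M8\log q\ge X.$$
In both cases $NT\ge X-2\ge X/2$. The theorem follows from $\log q\ge\frac12\log\Lambda$.

For the corollary, $J=1$, $k=K$ and $m=M/3$. By Lemma 1 with $n=1$, any fixed vector is balanced with probability at most
$$2M^Kq^{-M/12}\le2q^{-M/16},$$
where we used $M^K\le q^{K/8}\le q^{M/48}$. A deterministic server that receives $b$ bits has at most $2^b$ outputs. Hence $2^{b+1}q^{-M/16}\ge1/2$, which gives the claim. $\square$

### A.4 Proof of Theorem 4.1

If all scores and the modulation were zero, symmetry would give $r_i=1$. Apply Lemma 2 to that routing with $b=-s/\tau_0$. It shows that the actual initial state has $|r_i-1|\le9R/\tau_0\le1/\kappa$. So initially $P\le2M$.

Call an update *accurate* if $\kappa\|\hat r-r\|_\infty\le\sigma/4$. Since $T_H\le4aL/(\gamma\sigma)$,
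$$1000\,\kappa\gamma\sigma^2T_H\le4000\,\kappa\sigma aL=4000c_0V\le\log M.$$
While all updates are accurate, Lemma 3 and induction give $P\le2M^2$. This implies $\|d\|_\infty\le\log(4M^2)\le V$, which sustains the induction and gives $\|r-\mathbf 1\|_\infty\le\varepsilon$.

At such a state, each probe returns for expert $i$ an independent variable in $[0,1]$ with mean at most $2u^*$. Bernstein's inequality with $\nu=\sigma/(4\kappa)\le1$ gives
$$\Pr(|\hat r_i-r_i|>\nu)\le2\exp(-nu^*\nu^2/5)\le\frac\delta{MT_H}.$$
A union bound over the experts and the first inaccurate update shows that all updates are accurate with probability at least $1-\delta$.

At the end, $a\tau\le a\tau_0e^{-L}=h$. The sets $\text{Top-}K(s+\phi+\tau\xi)$ are then $h$-admissible, and they have the required utilization.

Finally, $T_H=O(Q)$ and $n=O\big((M/\bar K)\,Q\varepsilon^{-2}\log(MQ/\delta)\big)$. The number of rounds is $T_H\lceil n/N\rceil$. Corollary 4.2 follows by combining this with Theorem 3.1. $\square$

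### A.5 Proof of Theorem 4.3

Let $\hat H_i$ be (3) computed from the reports. For the final state, where no report is sent, take $\hat H_i=H_i$. Since $\cosh V\le5M^2$,
$$|\hat H_i-H_i|\le\mu:=\frac{\alpha}{3T}\qquad\text{on }[-V,V].$$
All maxima below are over this interval. Define $\Phi=\sum_i\max\hat H_i$. We prove by induction that, after $j\le T$ updates,
$$\Phi\le M\big(2\alpha+(2j+1)\mu\big)\le3\alpha M.\tag{7}$$

**Initial state.** By (1), every token satisfies $x_i+u^*\le e^{R/\tau_0}(x_l+u^*)$ for all $i,l$, and $R/\tau_0\le\alpha/8$. The average of $r_l+1$ over experts is $2$. Hence
$$|r_i-1|\le2(e^{\alpha/8}-1)\le\alpha/2.$$
It follows that $C_i+S_i\le e^\alpha r_i\le1+2\alpha$ and $C_i-S_i\ge e^{-\alpha}r_i\ge1-2\alpha$. Equivalently, $|C_i-1|+S_i\le2\alpha$. Dropping the nonpositive $1/\kappa$ term in (3),
$$H_i(v)\le(C_i-1)\sinh v+(S_i-2\alpha)\cosh v+2\alpha\le2\alpha.$$
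This proves (7) for $j=0$.

**The bound implies balance.** From (7), $\sum_i\max H_i\le4\alpha M$. Each summand is at least $H_i(0)=S_i\ge0$. Since $\sinh V\ge4M$,
$$H_i(\pm V)\le4\alpha M\le\alpha\sinh V.$$
On the other hand, $\omega\ge0$ gives $C_i\sinh v+S_i\cosh v\ge r_i\sinh v$ for all $v$. Also $|2\alpha\tanh y+y/\kappa|\le3\alpha$ on $[-V,V]$. Therefore
$$H_i(\pm V)\ge\big(\pm(r_i-1)-3\alpha\big)\sinh V.$$
Comparing the two bounds gives $|r_i-1|\le4\alpha=\varepsilon$.

**Inductive step.** Assume (7) at the current state. Then $r_i\le7/5$, so $S_i\le\frac75\sinh\alpha$ and $\hat S_i\le2\alpha$. Differentiating (3),
$$\frac{d}{dv}\hat H_i(v)=\cosh v\,\Big[\hat C_i-1-(2\alpha-\hat S_i)\tanh v-\frac v\kappa\Big].$$
The bracket decreases at rate at least $1/\kappa$. Since $v_i$ maximizes $\hat H_i$, the bracket at $v_i$ multiplied by $v_i'-v_i$ is nonpositive for every $v_i'\in[-V,V]$. Integrating from $v_i$ to $v_i'$ gives
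$$\hat H_i(v_i')\le\hat H_i(v_i)-I_i/\kappa,\tag{8}$$
with $I_i$ as in Lemma 4.

Choose $v_i'$ to maximize $\hat H_i^{\mathrm{new}}$. Lemma 4 and (8) give
$$\Phi'=\sum_i\hat H_i^{\mathrm{new}}(v_i')\le\sum_i\Big(\hat H_i(v_i')+\frac{I_i}\kappa\Big)+2M\mu\le\Phi+2M\mu.$$
This proves (7), so every state is balanced.

After $T$ updates, $a\tau\le a\tau_0e^{-L}=h$. The soft routing then uses only $h$-admissible sets, so the final vector is $(\varepsilon,h)$-balanced. $\square$

## Appendix B. Discussion and Limitations

The results concern the global expected utilization of one layer whose scores stay fixed. They do not cover a router that drifts during training, balance within each client, or the task loss. The lower bound for hard counts assumes that the server learns about the scores only through counts.

The hard-count bounds match up to polylogarithmic factors for fixed $\varepsilon$, and only in the regime of Theorem 3.1. We do not determine the optimal dependence on $\varepsilon$. The constants are not optimized and we report no experiments, so the theorems do not predict a practical gain at 64 experts and 10 rounds.
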